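# Few Budgets Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing $K$ out of $M$ groups for treatment, so that their average effect is within $\epsilon$ of the best possible, takes $\Theta(M/\epsilon^2)$ samples in the worst case. Casacuberta and Hardt showed that smooth populations escape this bound, and proposed moving the budget when smoothness fails. We ask how many budgets a single population can make hard. Give budget $k$ weight $1/k$, so that all budgets together weigh about $\ln M$. We show that an adaptive trial with an average of $n$ samples per group, where $1\ll n\ll 1/\epsilon^2$, can serve any budget outside a set of weight $(1+o(1))\,\zeta(3/2)\sqrt{\pi/8}\,/(\epsilon\sqrt n)$. This holds for every $M$ and every population, and the constant is optimal. Consequently, if the budget may move by a factor $R$ with $1\ll \ln R\ll 1/\epsilon$, the worst-case sample complexity is $(\pi\zeta(3/2)^2/8+o(1))\,M/(\epsilon\ln R)^2$. One-round trials still need $\Omega(M/\epsilon^2)$ samples in this range. With more flexibility the sample complexity becomes sublinear in $M$, and we determine its exponent.

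## 1 Introduction

A policymaker who can treat $K$ out of $M$ schools, clinics or villages would like to choose those that benefit most. Casacuberta and Hardt [CH26] observed that this task is often much cheaper than estimating every treatment effect. When the effects are smoothly distributed, roughly $M/\epsilon$ samples give a near-optimal allocation, compared with $M/\epsilon^2$ in the worst case.

For other populations, they suggest sliding the budget until the cut-off leaves the crowded region. Their experiments record the fraction of budgets that fail and the distance to the nearest budget that succeeds. They also give a cautionary example: with half of the effects at $1/2-2\epsilon$ and half at $1/2+2\epsilon$, coarse estimates fail at every budget up to $M/2$.

That example limits one algorithm. A trial that studies only $O(k)$ random groups solves it at budget $k$ with $O(k/\epsilon^2)$ samples, so only the largest budgets are hard. This raises a basic question. *How many budgets can one population make hard?*

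We answer this question up to a factor $1+o(1)$, with no assumption on the population.

### 1.1 Our contributions

We call a set of $k$ groups, or *units*, $\epsilon$-good if its average effect is within $\epsilon$ of that of the best $k$ units. We measure sets of budgets on a logarithmic scale: budget $k$ has weight $1/k$, and the window $[K/R,K]$ has weight about $\ln R$.

**Theorem 1 (Informal).** *Let $1\ll n\ll1/\epsilon^2$. On every population, a trial with $nM$ samples finds an $\epsilon$-good allocation for any budget outside a set of weight about*
$$\Lambda=\frac{\zeta(3/2)\sqrt{\pi/8}}{\epsilon\sqrt n}\approx\frac{1.637}{\epsilon\sqrt n}.$$
*A pilot of negligible cost identifies this set. No algorithm achieves a smaller constant.*

The bound does not depend on $M$. For example, with $M/\epsilon$ samples, the hard budgets account for at most about $1.64/\sqrt\epsilon$ of the total weight $\ln M$.

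To see why, lower the budget $k$ and follow the average effect of the best $k$ units. If this average stays flat between $k/p$ and $k$, good units have many substitutes, and it suffices to find a fraction $p$ of them. If it climbs, the best units separate from the bulk of the population and become easier to find. At height $H$ above the bulk, a sequential test with $n$ samples per unit finds a fraction $p=1-e^{-2nH^2}$. Each climb by $\epsilon$ can therefore spoil a weight of only $\ln(1/p)$. Summing over all heights gives
$$\frac1\epsilon\int_0^\infty-\ln\big(1-e^{-2nH^2}\big)\,dH=\Lambda .$$
The hardest population climbs just fast enough to defeat every budget along the way.

We obtain the following sample complexities when any budget in $[K/R,K]$ is acceptable. The precise conditions are in the theorems.

| Flexibility | Trial | Worst-case samples | Reference |
|---|---|---|---|
| none | adaptive | $\Theta(M/\epsilon^2)$ | [ZCL14] |
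| $1\ll\ln R\ll1/\epsilon$ | adaptive | $\big(\tfrac{\pi}{8}\zeta(3/2)^2+o(1)\big)M/(\epsilon\ln R)^2$ | Theorem 7 |
| $\ln R\ll1/\epsilon$ | one round | $\Omega(M/\epsilon^2)$ | Theorem 10 |
| any $R$, fixed $\epsilon$ with $1/\epsilon\notin\mathbb N$ | adaptive | $\Theta_\epsilon\big(M/R^{1/\lfloor1/\epsilon\rfloor}\big)$ | Theorem 11 |

The last row shows that some near-optimal allocation can always be found without sampling most of the units. Theorem 7 also gives the minimax failure rate for a budget drawn at random on the logarithmic scale.

**Discussion and limitations.** The logarithmic scale is essential. Our hard population defeats an entire window $[K/R,K]$, so sliding the budget by a few units offers no worst-case protection. The sharp constants are asymptotic. We have not optimized lower-order terms, and the results are not sample size formulas for small trials. We leave open the constant in the transition range $\ln R=\Theta(1/\epsilon)$.

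### 1.2 Related work

Our model and the idea of a flexible budget come from [CH26]. For a fixed budget, the problem is top-$K$ arm selection under aggregate regret. Zhou, Chen and Li [ZCL14] settled its worst-case complexity, and we use their algorithm as a subroutine. Chen, Chen, Zhang and Zhou [CCZZ17] give instance-dependent bounds. Their hardness parameter is always at least $M$, and it is $\Theta(M/\epsilon^2)$ at every budget of the two-spike example. We know of no earlier distribution-free bound below $M/\epsilon^2$ for a flexible budget. In the MaxGap problem [KTN19] the cut-off is also not given in advance, but it must be placed at the largest gap.

Three of our ingredients have precedents. Searching a random subset when good arms are plentiful is standard; see [KJ20]. Our screening test is a one-sided version of Wald's sequential test [Wal47], whose use in sparse recovery is analyzed by Malloy and Nowak [MN14], with related lower bounds in [Cas14]. The principle that a bounded sequence cannot be difficult at every scale underlies selective prediction [Dru13, QV19].

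## 2 Notation & Preliminaries

There are $M$ units with unknown effects $\tau(u)\in[0,1]$. A sample from $u$ is an independent draw from $\mathrm{Bern}(\tau(u))$. Any outcome in $[0,1]$ reduces to this case by randomized rounding. Algorithms may be randomized and adaptive. An algorithm is *one-round* if it fixes the number of samples from each unit before seeing any outcome.

Let $\tau_k$ be the $k$-th largest effect, with ties broken in a fixed way, and let $q(k)=(\tau_1+\dots+\tau_k)/k$.

**Definition 1.** The *loss* of a set $S$ of $k\ge1$ units is $\mathrm{loss}(S)=q(k)-\frac1k\sum_{u\in S}\tau(u)$. The set is *$\epsilon$-good* if $\mathrm{loss}(S)\le\epsilon$.

An $\epsilon$-good set is $(1-\epsilon/q(k))$-optimal in the sense of [CH26]. The two notions agree up to constants when $q(k)$ is bounded away from zero.

For a set $A$, let $N_A(t)$ count the units of $A$ with $\tau(u)>t$, and let $N(t)$ be this count for the whole population. The $k$ largest effects in $A$ sum to $\int_0^\infty\min\{k,N_A(t)\}\,dt$. Hence
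$$k\cdot\mathrm{loss}(S)=\int_0^\infty\big(\min\{k,N(t)\}-N_S(t)\big)\,dt,\tag{1}$$
and the integrand is nonnegative.

**Fact 2 ([ZCL14]).** *For $1\le k\le|A|$, there is an algorithm $\mathsf{SELECT}(A,k,\theta,\delta)$ that takes $O(|A|\theta^{-2}\ln(e/\delta))$ samples. With probability at least $1-\delta$, it returns $k$ units of $A$ whose average effect is within $\theta$ of that of the best $k$ units of $A$.*

We also use two standard estimates.

**Lemma 3.** *(a) If $X$ is a sum of independent Bernoulli variables and $v>0$, then $\mathbb E|\min\{v,X\}-\min\{v,\mathbb EX\}|\le\sqrt v$.*

*(b) Suppose the effects are i.i.d. with $G(t)=\Pr[\tau(u)>t]$, and let $a,\gamma>0$. With probability at least $1-1/(a\gamma^2)$, we have $|N(t)-MG(t)|\le\gamma MG(t)$ for all $t$ with $MG(t)\ge a$.*

*Proof.* (a) If $\mathbb EX\le v$, the left side is at most $\mathbb E|X-\mathbb EX|\le\sqrt v$. Otherwise it equals $\mathbb E(v-X)_+$, which only grows when we lower the success probabilities until $\mathbb EX=v$.

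(b) The process $N(t)/(MG(t))$ is a martingale in $t$ with mean one and variance at most $1/(MG(t))$. Apply Doob's inequality. ∎

### 2.1 Fixed versus flexible budgets

**Definition 2 ($\mathsf{FLEX}$ problem).** Given $1\le R\le K\le M$, an algorithm solves $\mathsf{FLEX}(M,K,R,\epsilon,\delta)$ if, on every population, it outputs an $\epsilon$-good set with size in $[K/R,K]$ with probability at least $1-\delta$.

**Definition 3 (Menu procedure).** A *menu procedure* runs a pilot and announces a set of budgets, the *menu*. The policymaker picks any $k$ on the menu. The procedure then samples further and outputs $k$ units. The *weight* of a set $B$ of budgets is $\sum_{k\in B}1/k$.

The *coarse regime* is the limit $n\to\infty$ and $n\epsilon^2\to0$, where $nM$ is the total number of samples. Define
$$\psi(z)=-\ln(1-e^{-z^2}),\qquad J=\int_0^\infty\psi(z)\,dz=\sum_{j\ge1}\frac{\sqrt\pi}{2j^{3/2}}=\frac{\sqrt\pi}2\zeta(3/2),\qquad\Lambda=\frac J{\epsilon\sqrt{2n}}.$$
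In the coarse regime, $\Lambda\to\infty$.

## 3 Finding the easy budgets

**Theorem 4.** *In the coarse regime, there is a menu procedure that takes at most $nM$ samples and satisfies the following with probability $1-o(1)$. The budgets in $\{1,\dots,M\}$ missing from the menu have weight at most $(1+o(1))\Lambda$, and the output for the chosen budget is $\epsilon$-good. The $o(1)$ terms are uniform in $M$, the population, and the policymaker's choice.*

If $M<\Lambda^{45}$, all budgets together weigh $O(\ln\Lambda)$ and the empty menu suffices. So assume $M\ge\Lambda^{45}$, and set
$$\theta=\frac\epsilon\Lambda,\quad\Gamma=\epsilon\Lambda\ln\Lambda,\quad s=\Lambda^{-1/2},\quad\epsilon'=(1-s)\epsilon,\quad k_-=\lceil\Lambda^{30}\rceil,\quad k_+=\frac M{\Lambda^{14}}.$$
Note that $\theta^{-2}=O(n\Lambda^4)$.

### 3.1 The pilot

Given a *base level* $b$, the *height* of a unit is $\min\{(\tau(u)-b)_+,\Gamma\}$. The average of the $k$ largest heights is
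$$Q(k)=\frac1k\int_b^{b+\Gamma}\min\{k,N(t)\}\,dt .$$
The function $Q(k)$ is nonincreasing, and $kQ(k)$ is nondecreasing.

**Lemma 5.** *With $o(nM)$ expected samples, we can compute $b\in[0,1+\theta]$ and a nonincreasing function $\hat Q$ with values in $[0,\min\{\Gamma,1\}]$ such that, with probability $1-o(1)$:*

1. *At most $2M/\Lambda^7$ units have $\tau(u)>b$, and at least $M/(2\Lambda^7)$ have $\tau(u)\ge b-2\theta$.*
2. *$|\hat Q(k)-Q(k)|\le4\theta$ for all $k\in[k_-,k_+]$.*

*Proof.* Draw $\lceil\Lambda^8\rceil$ units uniformly with replacement. Estimate each effect to within $\theta$ by an empirical mean, with failure probability $\Lambda^{-9}$. This costs $O(n\Lambda^{13})=o(nM)$ samples. Let $b$ be $\theta$ plus the $\lceil\Lambda\rceil$-th largest estimate. By Chebyshev's inequality, with probability $1-o(1)$ the $\lceil\Lambda\rceil$-th best draw has rank $j\in[M/(2\Lambda^7),2M/\Lambda^7]$ in the population. Since $\tau_j\le b\le\tau_j+2\theta$, part 1 follows.

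For part 2, fix $b$. Form a grid in $[k_-,k_+]$ by starting at $k_-$ and iterating $m\mapsto\lfloor(1+\Lambda^{-3})m\rfloor$. Over this grid,
$$\sum_m m^{-1/4}=O(\Lambda^3k_-^{-1/4})=O(\Lambda^{-9/2}).\tag{2}$$
For each grid point $m$, let $m'=\lceil\sqrt m\rceil$. Put each unit in a set $A$ independently with probability $m'/m$. As $m\le k_+$, we have $|A|\ge m'$ except with probability $O(1/m')$. Run $\mathsf{SELECT}(A,m',\theta,1/m)$. Estimate the effect of each returned unit to within $\theta$, with failure probability $1/m^2$. Let $\tilde Q(m)$ be the average of the estimated heights.

There are three sources of error.

- Estimation contributes at most $\theta$.
- By (1) applied within $A$, the true average height of the returned units is within $\theta$ of $\frac1{m'}\int_b^{b+\Gamma}\min\{m',N_A(t)\}\,dt$.
- By Lemma 3(a), the expected distance of this last quantity from $Q(m)$ is at most $\Gamma m^{-1/4}$. The distance exceeds $\theta$ with probability at most $m^{-1/4}\Lambda^2\ln\Lambda$.

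By (2), with probability $1-o(1)$ we have $|\tilde Q(m)-Q(m)|\le3\theta$ on the whole grid. The expected cost is $\sum_mO(Mm^{-1/2}\theta^{-2}\ln m)=O(nM\Lambda^{-1/2})$, again by (2).

Let $\hat Q(k)$ be the minimum of $\tilde Q(m)$ over grid points $m\le k$. Then $\hat Q(k)\ge Q(k)-3\theta$. For the largest such $m$ we have $Q(m)-Q(k)\le\Gamma(1-m/k)\le\Gamma\Lambda^{-3}\le\theta$. Hence $\hat Q(k)\le Q(k)+4\theta$. ∎

### 3.2 Screening against the bulk

For a target height $H\in(0,1]$, define
$$x=2nH^2,\qquad\bar x=\max\{x,n^{-1/2}\},\qquad a=\frac{\bar x}{4H},\qquad P(H)=\frac x{\bar x}\big(1-e^{-\bar x}\big).$$
The test $\mathsf{SCREEN}(H)$ drops a unit without sampling it with probability $1-x/\bar x$. Otherwise it draws samples $X_1,X_2,\dots$ and drops the unit as soon as $Z_t=\sum_{j\le t}(X_j-b-H/2)\le-a$. The unit *passes* if it survives $T=\lceil n\Lambda^6\rceil$ samples.

**Lemma 6.** *(1) A unit with $\tau(u)\ge b+H$ passes with probability at least $P(H)$. (2) A unit with $\tau(u)\le b$ uses at most $(1+o(1))n$ samples in expectation. (3) The formula for $P$ is nondecreasing on $(0,\infty)$, and $\int_0^\infty\ln(1/P(H))\,dH\le(J+o(1))/\sqrt{2n}$.*

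*Proof.* (1) By Hoeffding's lemma, $\mathbb Ee^{-4H(X_j-b-H/2)}\le e^{-2H^2+2H^2}=1$. So $e^{-4HZ_t}$ is a nonnegative supermartingale. It reaches $e^{4Ha}=e^{\bar x}$ with probability at most $e^{-\bar x}$.

(2) The increments have mean at most $-H/2$, and the walk stops at a value at least $-a-2$. By Wald's identity, the expected cost is at most
$$\frac x{\bar x}\cdot\frac{a+2}{H/2}=n\Big(1+\frac2a\Big).$$
Moreover, $a=\max\{nH/2,\,n^{-1/2}/(4H)\}\ge n^{1/4}/\sqrt8\to\infty$.

(3) Monotonicity is immediate. We have $P=1-e^{-x}$ when $x\ge n^{-1/2}$, and $P\ge(1-n^{-1/2})(1-e^{-x})$ otherwise. Substitute $z=H\sqrt{2n}$. ∎

### 3.3 Menu allocation algorithm

> **Algorithm 1 (Menu allocation).**
>
> **Pilot.** Compute $b$ and $\hat Q$ by Lemma 5. For $i\ge0$, *band $i$* is the set of budgets $k\in[k_-,k_+]$ with $i\epsilon'\le\hat Q(k)<(i+1)\epsilon'$. For each nonempty band, let $K_i$ be its largest budget and let $H_i=i\epsilon'-2\epsilon\sqrt\Lambda$. Set $p_i=\max\{\Lambda^{-6},P(H_i)\}$ if $H_i>0$, and $p_i=\Lambda^{-6}$ otherwise.
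>
> **Menu.** Offer each $k$ in band $i$ that satisfies $k\le(1-2s)p_iK_i$.
>
> **Trial.** Given such a $k$, use fresh randomness to put each unit in a pool $A$ if at least one of the following holds:
>
> - (i) a coin with bias $\Lambda^{-6}$ lands heads;
> - (ii) $H_i>0$ and the unit passes $\mathsf{SCREEN}(H_i)$;
> - (iii) the mean of $n'=\lceil n/\sqrt{\ln\Lambda}\rceil$ samples from the unit exceeds $b+\Gamma/2$.
>
> **Output.** $S=\mathsf{SELECT}(A,k,\theta,1/\Lambda)$.

Rule (ii) does the main work. Rule (i) covers budgets whose best units are close to the bulk, and rule (iii) catches rare units with very large effects. We condition on the conclusions of Lemma 5 and prove three claims: the menu omits little, the trial is cheap, and the output is good.

**Claim 3.1.** *The omitted budgets have weight at most $(1+o(1))\Lambda$.*

*Proof.* Budgets outside $[k_-,k_+]$ weigh $O(\ln\Lambda)$. The omitted budgets of band $i$ weigh at most $\ln(1/p_i)+O(s)+1/k_-$. There are $O(\Lambda\ln\Lambda)$ bands, so the last two terms sum to $o(\Lambda)$.

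Only $O(\sqrt\Lambda)$ bands have $H_i<\epsilon'$, and each has $\ln(1/p_i)\le6\ln\Lambda$. For the remaining bands, Lemma 6(3) gives
$$\sum_i\ln\frac1{p_i}\le\sum_i\frac1{\epsilon'}\int_{H_i-\epsilon'}^{H_i}\ln\frac1{P(H)}\,dH\le\frac{J+o(1)}{\epsilon'\sqrt{2n}}=(1+o(1))\Lambda.\qquad∎$$

**Claim 3.2.** *With probability $1-o(1)$, the trial takes at most $(1+o(1))nM$ samples.*

*Proof.* Rule (iii) costs $n'M=o(nM)$. Screening the units above $b$ costs at most $2MT/\Lambda^7=o(nM)$. The screening costs of the other units are independent and bounded by $T$. Their sum has mean at most $(1+o(1))nM$ and variance at most $2nMT=o((nM)^2)$, so Chebyshev's inequality applies.

A unit with $\tau(u)\le b$ passes the screen with probability at most $2n/T$, by Markov's inequality. It satisfies (iii) with probability at most $e^{-n'\Gamma^2/2}$. Since $n'\Gamma^2\ge(J^2/2)(\ln\Lambda)^{3/2}$,
$$e^{-n'\Gamma^2/2}=\Lambda^{-\omega(1)}.\tag{3}$$
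Thus $\mathbb E|A|=O(M/\Lambda^6)$. The call to $\mathsf{SELECT}$ has expected cost $O(nM\Lambda^{-2}\ln\Lambda)$, and Markov's inequality completes the proof. ∎

**Claim 3.3.** *With probability $1-o(1)$, the output is $\epsilon$-good.*

*Proof.* Rule (i) admits at least $M/(2\Lambda^{13})\ge\Lambda k/2$ units with $\tau(u)\ge b-2\theta$ in expectation. With probability $1-o(1)$ it admits at least $k$ of them and $\mathsf{SELECT}$ succeeds. Then $N_A(t)\ge k$ for $t<b-2\theta$, and so
$$k\cdot\mathrm{loss}(S)\le3k\theta+\int_b^\infty\big(\min\{k,N(t)\}-\min\{k,N_A(t)\}\big)\,dt.\tag{4}$$

*Levels above $b+\Gamma$.* The integrand is at most the number of units among the best $\min\{k,N(t)\}$ that fail (iii). Each fails with probability at most $e^{-2n'(t-b-\Gamma/2)^2}$. By (3), the expected contribution of these levels is at most
$$k\int_{\Gamma/2}^\infty e^{-2n'y^2}dy\le k\Gamma e^{-n'\Gamma^2/2}=o(k\theta).$$

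*Levels in $[b,b+\Gamma]$.* Let $\ell=\lfloor(1-s)K_i\rfloor$, so that $k\le p_i\ell\le \ell$. Since $k$ and $K_i$ lie in the same band,
$$Q(k)-Q(K_i)\le\epsilon'+8\theta\le\epsilon.\tag{5}$$
The $\ell$-th largest height is at least the average height of ranks $\ell+1,\dots,K_i$. This average equals
$$Q(K_i)-\frac\ell{K_i-\ell}\big(Q(\ell)-Q(K_i)\big)\ \ge\ i\epsilon'-4\theta-\frac\epsilon s\ \ge\ H_i .$$
So if $H_i>0$, each of the best $\ell$ units has $\tau(u)\ge b+H_i$. In all cases, rules (i) and (ii) admit each of these units with probability at least $p_i\ge k/\ell$. Therefore
$$\min\{k,\mathbb EN_A(t)\}\ge\frac k\ell\min\{\ell,N(t)\}.$$
Units enter $A$ independently. By Lemma 3(a), these levels contribute at most $k(Q(k)-Q(\ell))$ plus a nonnegative error with mean at most $\Gamma\sqrt k=o(k\theta)$.

By Markov's inequality, the two random terms total at most $k\theta$ with probability $1-o(1)$. Then (4) and (5) give $\mathrm{loss}(S)\le\epsilon'+12\theta\le\epsilon$. ∎

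*Proof of Theorem 4.* Fix $\eta>0$. Run Algorithm 1 with $(1-\eta)n$ in place of $n$, and abort if it requests more than $nM$ samples. By Lemma 5 and Claim 3.2, it aborts with probability $o(1)$. The change in $n$ multiplies $\Lambda$ by $(1-\eta)^{-1/2}$. Apply Claims 3.1 and 3.3, and let $\eta\to0$ slowly. ∎

## 4 The Sample Complexity of Flexible Allocation

**Theorem 7.** *(1) Fix $\delta\in(0,1)$. Suppose $K\le M/2$, $R\to\infty$, $K/R\to\infty$ and $\epsilon\ln R\to0$. The least number of samples with which $\mathsf{FLEX}(M,K,R,\epsilon,\delta)$ can be solved is*
$$\Big(\frac{\pi\,\zeta(3/2)^2}8+o(1)\Big)\frac M{(\epsilon\ln R)^2}.$$

*(2) In the coarse regime, suppose $\Lambda/\ln M\to\alpha\in[0,1]$. Draw a budget $k\le M/2$ with probability proportional to $1/k$ and give it to an algorithm with $nM$ samples. The minimax probability of failing to output an $\epsilon$-good set of size $k$ tends to $\alpha$.*

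Both parts follow from Theorem 4 and a matching lower bound.

**Theorem 8.** *Fix $\eta\in(0,1)$. In the coarse regime, let $R=e^{(1-\eta)\Lambda}$, $K\le M/2$ and $K/R\to\infty$. There is a distribution over populations under which every algorithm with at most $nM$ samples outputs an $\epsilon$-good set with size in $[K/R,K]$ with probability $o(1)$.*

*Proof of Theorem 7.* (1) The window has weight at least $\ln R-1$. Choose $n$ so that $\Lambda=(1-\eta)\ln R$, which places us in the coarse regime. With probability $1-o(1)$, the menu of Theorem 4 meets the window and the output is $\epsilon$-good. If instead $\Lambda=(\ln R)/(1-\eta)$, Theorem 8 rules out every algorithm. Now use $n=J^2/(2\epsilon^2\Lambda^2)$ and $J^2/2=\pi\zeta(3/2)^2/8$, and let $\eta\to0$.

(2) By Theorem 4, the drawn budget is off the menu with probability at most $\alpha+o(1)$. For $\alpha>0$, apply Theorem 8 with $K=\lfloor M/2\rfloor$. Its window contains the drawn budget with probability $(1-\eta)\alpha+o(1)$. Let $\eta\to0$. ∎

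### 4.1 The hardest population

In the rest of this section, constants may depend on $\eta$. Let $c=1-\eta/3$, and fix $0<z_0<z_1$ with $\int_{z_0}^{z_1}\psi\ge cJ$. Set
$$h_j=\frac{z_j}{\sqrt{2n}},\qquad\lambda(h)=\frac{c\,\psi(h\sqrt{2n})}\epsilon,\qquad\varphi=\frac K{M\Lambda^{1/4}}.$$
Let $\tau(u)=1/2+Y_u$, where the $Y_u\ge0$ are i.i.d. with law $\mu$ and tail
$$G(t)=\Pr[Y_u>t]=\begin{cases}\varphi&0\le t\le h_0,\\ \varphi\exp\big(-\int_{h_0}^t\lambda\big)&h_0\le t<h_1,\\ 0&t\ge h_1.\end{cases}$$
We measure levels from $1/2$, so $N(t)$ now counts the units with $Y_u>t$. Call $u$ *null* if $Y_u=0$. We have $h_0=\Theta(\epsilon\Lambda)$, $h_1=o(1)$, and $\lambda=\Theta(1/\epsilon)$ on $[h_0,h_1]$. Also $\int_{h_0}^{h_1}\lambda\ge c^2\Lambda$, which gives
$$MG(h_1-)\le(K/R)\,e^{-\eta\Lambda/3}.\tag{6}$$

Let $\mathcal D$ be the transcript of the algorithm, including its coins. We may assume that the output $S$ always has size $k\in[K/R,K]$. Let $U(t)=N(t)-N_S(t)$ count the missed units above level $t$.

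The algorithm chooses $k$ after seeing the data, so we need to control $U(t)$ at all levels at once. The key point is that two statistics of the null samples control the likelihood ratios at every height.

**Lemma 9.** *With probability $1-o(1)$ over $\mathcal D$, both of the following hold.*

1. *$\mathbb E[U(0)\mid\mathcal D]\ge\varphi M\Lambda^{-o(1)}$.*
2. *If $k\le\varphi M$, then $\mathbb E[U(t)\mid\mathcal D]\ge(1-o(1))\,M\int_{h>t}e^{-2nh^2}\mu(dh)$ for all $t\ge0$.*

*Proof.* Let $T_u$ be the number of samples from $u$, and let $D_u$ be the number of ones minus the number of zeros among them. The likelihood ratio of $Y_u=h$ against $Y_u=0$ is
$$L_u(h)=\exp(\gamma_hD_u-\beta_hT_u),\qquad\gamma_h=\tfrac12\ln\tfrac{1+2h}{1-2h},\quad\beta_h=-\tfrac12\ln(1-4h^2).$$
Uniformly for $0<h\le h_1$, we have $\gamma_h\sqrt n=O(1)$ and $n\beta_h=2nh^2+o(1)=O(1)$.

Even under adaptive sampling, the likelihood of $\mathcal D$ is proportional to $\prod_uL_u(Y_u)$. So the $Y_u$ are independent given $\mathcal D$, and for $h>0$,
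$$\Pr[Y_u\in dh\mid\mathcal D]=\Pr[u\text{ null}\mid\mathcal D]\;L_u(h)\,\frac{\mu(dh)}{1-\varphi}.$$
Let $B$ be the set of null units outside $S$. Summing over $u\notin S$ gives
$$\mathbb E[U(t)\mid\mathcal D]\ge\int_{h>t}\mathbb E\Big[\sum_{u\in B}L_u(h)\Bigm|\mathcal D\Big]\mu(dh).\tag{7}$$

Given the population, samples from null units are fair coins, and there are at most $nM$ of them. By orthogonality of martingale increments, both $(\sum_{u\text{ null}}D_u)^2$ and $\sum_{u\text{ null}}D_u^2$ have mean at most $nM$. Let $\mathcal E$ be the event that both are at most $nM\ln\Lambda$ and that at most $2\varphi M$ units are non-null. Then $\Pr[\mathcal E]=1-o(1)$. Hence $\Pr[\mathcal E\mid\mathcal D]=1-o(1)$ with probability $1-o(1)$.

On $\mathcal E$, we have $|B|\ge M-k-2\varphi M\ge M/3$. Applying Cauchy–Schwarz to the null units inside $S$ gives $\sum_{u\in B}D_u\ge-2\sqrt{knM\ln\Lambda}$. By Jensen's inequality, for all $0<h\le h_1$,
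$$\sum_{u\in B}L_u(h)\ge|B|\exp\Big(-\frac{\beta_hnM+2\gamma_h\sqrt{knM\ln\Lambda}}{|B|}\Big).$$
The exponent is always $-O(\sqrt{\ln\Lambda})$. If $k\le\varphi M$, then $|B|=(1-o(1))M$ and the exponent is $-2nh^2+o(1)$, because $\varphi\ln\Lambda\to0$. Substituting into (7) proves both parts. ∎

### 4.2 Every budget in the window fails

*Proof of Theorem 8.* By (1), for every interval $I$ of levels,
$$k\cdot\mathrm{loss}(S)\ge\int_I\big(\min\{k,N(t)\}-N(t)+U(t)\big)\,dt.\tag{8}$$
Given $\mathcal D$, each $U(t)$ is a sum of independent Bernoulli variables. The estimates below hold outside an event of probability $o(1)$.

*Case $k>\varphi M$.* Take $I=[0,h_0)$, where the integrand equals $U(0)-(N(0)-k)_+$. By Chebyshev's inequality and Lemma 9(1), we have $(N(0)-k)_+\le(\varphi M)^{2/3}$ and $U(0)\ge\varphi M\Lambda^{-o(1)}$. The former is negligible, since $\varphi M\ge R\Lambda^{-1/4}$ is exponential in $\Lambda$. Therefore
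$$\mathrm{loss}(S)\ge\frac{h_0\,\varphi M\,\Lambda^{-o(1)}}K=\epsilon\Lambda^{3/4-o(1)}>\epsilon.$$

*Case $k\le\varphi M$.* By (6), there is a level $t_k\ge h_0$ with $MG(t_k)=k$, and $h_1-t_k=\Omega(\epsilon\Lambda)$. Let $p=1-e^{-2nt_k^2}$, which is bounded away from $0$ and $1$. Then $\lambda(t_k)=c\ln(1/p)/\epsilon$. Fix a constant $y_1$ with $1-e^{-y_1}>c$, and take
$$I=\{t_k+y/\lambda(t_k):\ \ln p\le y\le y_1\}.$$
This interval has length $O(\epsilon)$ and lies in $(0,h_1)$.

A shift of $O(\epsilon\sqrt\Lambda)$ in $h$ changes $h\sqrt{2n}$ by $o(1)$. Thus $\lambda=(1+o(1))\lambda(t_k)$ on $I\cap[h_0,h_1]$, while $G$ is constant below $h_0$. Uniformly on $I$,
$$MG(t)=(1+o(1))ke^{-y}\quad(y\ge0),\qquad k\le MG(t)\le(1+o(1))ke^{-y}\quad(y\le0).\tag{9}$$
Since $k\ge K/R\to\infty$, Lemma 3(b) gives $N(t)=MG(t)+o(k)$ on $I$.

Next, $MG(t_k+\epsilon\sqrt\Lambda)=o(k)$, and $e^{-2nh^2}\ge1-p-o(1)$ for $0\le h\le t_k+\epsilon\sqrt\Lambda$. So Lemma 9(2) gives $\mathbb E[U(t)\mid\mathcal D]\ge v(t)-o(k)$ on $I$, where $v(t)=(1-p)MG(t)$. By Lemma 3(a), $\mathbb E[(v(t)-U(t))_+\mid\mathcal D]=o(k)$. By Markov's inequality, $\int_I(v-U)_+=o(k\epsilon)$.

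Substituting these estimates into (8) and using (9),
$$\begin{aligned}\mathrm{loss}(S)&\ge\frac1k\int_I\big(\min\{k,MG(t)\}-pMG(t)\big)\,dt-o(\epsilon)\\&\ge\frac1{\lambda(t_k)}\Big(\int_{\ln p}^0(1-pe^{-y})\,dy+\int_0^{y_1}(1-p)e^{-y}\,dy\Big)-o(\epsilon)\\&=\frac{\ln(1/p)-(1-p)e^{-y_1}}{\lambda(t_k)}-o(\epsilon).\end{aligned}$$
Since $1-p\le\ln(1/p)$, this is at least $\epsilon(1-e^{-y_1})/c-o(\epsilon)>\epsilon$. ∎

## 5 One-Round Trials and Wide Windows

### 5.1 Adaptivity is necessary

The algorithm of [CH26] uses one round. In the range of Theorem 7(1), no such algorithm escapes the quadratic bound.

**Theorem 10.** *There are absolute constants $c,C>0$ such that the following holds. If $K\le M/2$, $K/R\ge C$ and $\epsilon(2+\ln R)\le c$, then no one-round algorithm solves $\mathsf{FLEX}(M,K,R,\epsilon,1/3)$ with $cM/\epsilon^2$ samples.*

*Proof.* Let $d=2500\epsilon$ and $\tau(u)=1/2+dY_u$. Independently for each unit, $Y_u=0$ with probability $1-2K/M$. Otherwise $Y_u$ is a standard exponential variable capped at $2+\ln R$. For small $c$, all effects lie in $[1/2,3/4]$. We measure levels on the scale of $Y$. Then $\mathbb EN(x)=k_x:=2Ke^{-x}$ for $0\le x<2+\ln R$.

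Fix the coins of the algorithm. For each multiple $x$ of $0.1$ in $[0.6,\ln(2R)]$, let
$$I_x^-=[x-0.3,\,x-0.2],\qquad I_x^+=[x+0.3,\,x+0.4],\qquad w_{u,x}=\min_\pm\Pr[Y_u\in I_x^\pm\mid\mathcal D].$$
Because the design is fixed, the $w_{u,x}$ are independent across units.

At least $M/2$ units receive at most $2c/\epsilon^2$ samples. For such a unit, the laws of its data under $Y_u=y$ and $Y_u=y-0.6$ have KL divergence at most $4cd^2/\epsilon^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Pairing each $y\in I_x^+$ with $y-0.6\in I_x^-$ gives
$$\mathbb Ew_{u,x}\ge\frac12\cdot\frac{2K}M\int_{I_x^+}e^{-y}\,dy\ge\frac{k_x}{30M}.$$
By Chebyshev's inequality and a geometric sum over $x$, we have $\sum_uw_{u,x}\ge k_x/120$ for all grid points $x$, except with probability $O(R/K)$.

Let the output $S$ have size $k\in[K/R,K]$, and choose the grid point $x$ with $e^{-0.1}k_x<k\le k_x$. A *mistake* is a unit in $S$ with $Y_u\in I_x^-$, or a unit outside $S$ with $Y_u\in I_x^+$. Given $\mathcal D$, mistakes occur independently with probabilities at least $w_{u,x}$. By Chebyshev's inequality and Lemma 3(b), except with probability $O(R/K)$, there are at least $k/240$ mistakes and $N(x+0.2)\le k\le N(x-0.1)$.

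On this event, each mistake adds one to the integrand of (1) throughout $[x-0.2,x-0.1]$ or throughout $[x+0.2,x+0.3)$. Each of these ranges has length $d/10$ on the original scale. Hence $\mathrm{loss}(S)\ge d/2400>\epsilon$. Take $C$ large enough that the exceptional probabilities total less than $2/3$. ∎

### 5.2 Fewer samples than units

When the window is very wide, flat stretches become so long that most units need not be sampled.

**Theorem 11.** *Fix $\epsilon\in(0,1)$ and let $L=\lfloor1/\epsilon\rfloor$. For all $1\le R\le K\le M$, the problem $\mathsf{FLEX}(M,K,R,\epsilon,1/3)$ can be solved with $O_\epsilon(M/R^{1/L})$ samples. If $1/\epsilon$ is not an integer, there is $c=c(\epsilon)>0$ such that, for $K\le cM$, more than $cM/R^{1/L}$ samples are necessary, even if a sample reveals $\tau(u)$ exactly.*

*Proof.* Let $r=R^{1/L}$ and $k_j=\lceil Kr^{-j}\rceil$ for $0\le j\le L$. These budgets lie in the window, and $k_{j+1}/2\le k_j/r\le2k_{j+1}$ for $j<L$.

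*Upper bound.* Let $\theta=\frac14(\epsilon-\frac1{L+1})>0$, and let $C=C(\epsilon)$ be large. If $r\le C$, apply Fact 2 to the whole population. Otherwise put each unit in a set $A$ independently with probability $C/r$.

Each of the best $\lceil\theta k_j\rceil$ units has effect at least $q(k_j)-\theta$. For $j<L$, the set $A$ contains at least $C\theta k_{j+1}/2$ of them in expectation. By Chebyshev's inequality, with probability at least $0.9$ it contains at least $k_{j+1}$ of them for every $j<L$.

Let $S_0$ be any $K$ units, and let $S_j=\mathsf{SELECT}(A,k_j,\theta,1/(20L))$ for $1\le j\le L$. By sampling random members of each $S_j$, compute estimates $a_j\in[0,1]$ of their average effects that are all accurate to $\theta$ with probability $0.95$. Set $a_{L+1}=1$. On these events,
$$a_{j+1}\ge q(k_j)-3\theta\qquad(0\le j\le L).$$
The $L+1$ differences $a_{j+1}-a_j$ sum to at most one. Output a set $S_j$ for which the difference is at most $1/(L+1)$. Its loss is at most $1/(L+1)+4\theta=\epsilon$.

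The expected cost is $O_\epsilon(M/r+1)=O_\epsilon(M/r)$. Aborting at ten times this bound leaves a success probability of at least $0.7$.

*Lower bound.* Let $g=1/L-\epsilon>0$. Assign ranks to the units uniformly at random. Give the unit of rank $i$ the effect $\frac1L|\{0\le j<L:i\le k_j\}|$, and let a sample reveal the rank.

Suppose the output has size $k\in[k_{j+1},k_j]$. Then $q(k)\ge(j+1)/L$, while units of rank greater than $k_j$ have effect at most $j/L$. An $\epsilon$-good output must therefore contain at least $gk$ units of rank at most $k_j$.

With $cM/r$ samples, the expected number of sampled units of rank at most $k_j$ is at most $2ck_{j+1}$. By Markov's inequality, this number is below $gk_{j+1}/2$ for all $j<L$, except with probability $4Lc/g$.

Given the transcript, an unsampled unit has rank at most $K$ with probability at most $K/(M-cM)\le2c$. So the output contains fewer than $gk/2$ such units, except with probability $4c/g$. The success probability is thus at most $4(L+1)c/g$, which is below $2/3$ for small $c$. ∎
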